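# A Gibbs sampler on convex corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex corner is a convex body in the positive orthant that is closed under decreasing coordinates; the simplex is the basic example. We introduce a Gibbs sampler that changes at most two coordinates per step, and show that its worst-case mixing time has order $n\log n$ on every convex corner in $\mathbb R^n$, with constants independent of the body. The upper bound combines an optimal entropy contraction, which extends the Loomis–Whitney inequality, with a smoothing argument for point starts. As an application, we sample from any packing polytope in time nearly linear in the number of nonzero entries of its constraint matrix.

## 1. Introduction

On which convex bodies can a Markov chain that moves one or two coordinates at a time mix as quickly as coupon collecting allows? Smith [19] proved Aldous's conjecture that a pair Gibbs sampler does so on the simplex, in order $n\log n$ steps, and proposed this as a step toward more complicated convex sets. Bounds of the same order are known for some close relatives of that chain [20, 7].

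The results for large classes of bodies are much weaker. For a body in isotropic position, Kook and Vempala [14] bound the relaxation time by $n^2$ for hit-and-run and by $n^3$ for the coordinate Gibbs sampler, up to logarithms. Rounding the body and finding a warm start require further work; see [15]. There are special methods for polytopes [16, 13, 10], but to our knowledge their cost bounds all exceed the size of the input by a power of the dimension. The discrete theory has a far stronger universal statement: the basis exchange walk mixes in $O(r\log r)$ steps on every matroid of rank $r$ [1, 9, 2].

This paper proves a continuous statement of that kind. A *convex corner* is a compact convex set $K\subset[0,\infty)^n$ with nonempty interior such that $x\in K$ and $0\le y\le x$ imply $y\in K$. We always take $n\ge2$. Examples include the simplex, packing polytopes $\{x\ge0:Ax\le\mathbf 1\}$ with $A\ge0$, polymatroids, chain polytopes of posets, and the positive part of any convex body that is invariant under sign changes.

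Write $\pi$ for the uniform distribution on $K$. We measure convergence by total variation distance and by relative entropy,
$$
\|\nu-\pi\|_{\rm TV}=\sup_A|\nu(A)-\pi(A)|,\qquad H(\nu|\pi)=\int\log\frac{d\nu}{d\pi}\,d\nu .
$$

For $x\in K$, let $\tau_ix$ be the point obtained by increasing the coordinate $x[i]$ as far as $K$ permits. Each such point $z$ has a *normal*, meaning a vector $p\ge0$ with
$$
\langle p,z\rangle=1,\qquad \langle p,y\rangle\le1\quad\text{for all }y\in K. \tag{1.1}
$$
For a packing polytope, any row of $A$ whose constraint is tight at $z$ is a normal. Fix any Borel choice $p(z)$ of normals. The chain moves from $X_{t-1}$ to $X_t$ as follows.

1. **Raise.** Choose $i\in\{1,\dots,n\}$ uniformly and set $Z_t=\tau_iX_{t-1}$.
2. **Lower.** Choose $j$ with probability $p(Z_t)[j]\,Z_t[j]$, and choose $\lambda\in[0,1]$ uniformly. Obtain $X_t$ from $Z_t$ by multiplying coordinate $j$ by $\lambda$.

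We will see that this is a two-block Gibbs sampler with stationary distribution $\pi$. On the simplex $\{x\ge0:\sum_k x[k]\le1\}$, it merges the slack into a random coordinate and then splits a size-biased coordinate uniformly. Let $P$ be its transition kernel.

**Theorem 1.1 (Corner mixing time).** *There is an absolute constant $C$ such that the following hold for every convex corner $K\subset\mathbb R^n$.*

(a) *For every probability measure $\nu$ on $K$,*
$$
H(\nu P|\pi)\le\Big(1-\frac1n\Big)H(\nu|\pi).
$$
*The constant cannot be improved for any $K$, and the spectral gap of $P$ is exactly $1/n$.*

(b) *For $0<\varepsilon<\frac12$ and $t\ge8n\log(n/\varepsilon)+Cn\log\log(n/\varepsilon)$,*
$$
\sup_{x\in K}\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\varepsilon .
$$

(c) *For $c>0$ and $t\le(n-1)(\log n-c)$, we have $\|P^t(0,\cdot)-\pi\|_{\rm TV}\ge1-e^{-c}$.*

No rounding, smoothness or warm start is assumed. For point starts the theorem gives pre-cutoff, and we do not prove cutoff. For starts that are slightly spread out, there is cutoff at the same time for all bodies.

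**Corollary 1.2 (Cutoff from spread-out starts).** *Let $d(t)$ be the supremum of $\|\nu P^t-\pi\|_{\rm TV}$ over all $\nu$ with $H(\nu|\pi)\le3n\log n$. For every convex corner and every $c>0$,*
$$
\begin{aligned}
d(t)&\le2e^{-c/2} &&\text{if } t\ge n(\log n+\log\log n+c),\\
d(t)&\ge1-e^{-c}-1/n &&\text{if } t\le(n-1)(\log n-c).
\end{aligned}
$$

The uniform distribution on an explicit box is one such start. A step of our chain needs a supporting hyperplane, which the walks in [14] do not. For an explicit polytope this costs very little.

**Theorem 1.3 (Nearly linear time).** *Let $A$ be a nonnegative matrix with $n$ columns, none of them zero, and with $\operatorname{nnz}(A)$ nonzero entries. For $0<\varepsilon<\frac12$, a point within total variation distance $\varepsilon$ of uniform on $\{x\ge0:Ax\le\mathbf1\}$ can be generated with*
$$
O\big(\operatorname{nnz}(A)\log^3(n/\varepsilon)\big)
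$$
*expected arithmetic operations and uniform random draws.*

The proof of part (a) adapts Gromov's proof of the isoperimetric inequality by the Knothe map [12, 18]. Ascolani, Lavenant and Zanella [3] used such maps to prove entropy contraction for the coordinate Gibbs sampler on smooth, strongly log-concave targets, at a rate that depends on the condition number. The closest functional inequalities that we know for our class of measures are the weighted Poincaré inequalities of [11, 8]. Part (a) has the same form as the matroid inequality of Cryan, Guo and Mousa [9], and the plan of preceding entropy contraction by a coupon-collecting stage appears in [2]. Choosing a new direction from the normal or the gradient is familiar from shake-and-bake algorithms [5] and the coordinate sampler [22].

Sections 2–4 prove the upper bounds. Section 5 proves the lower bounds, and shows that the ordinary coordinate Gibbs sampler can have relaxation time of order at least $n^2$ on a convex corner. Section 6 treats related sampling problems, including linear extensions. Section 7 proves Theorem 1.3.

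## 2. Notation, basic lemmas and strategy

Reflecting $K$ in the coordinate hyperplanes gives a symmetric convex body $\widetilde K$. Let $\|\cdot\|_K$ be the norm whose unit ball is $\widetilde K$, and call
$$
\partial^+K=\{z\in K:\|z\|_K=1\}
$$
the *roof* of $K$. Every $\tau_ix$ lies on the roof, since an interior point of $\widetilde K$ could be raised further. Taking absolute values in a supporting functional of $\widetilde K$ shows that every point of the roof has a normal. Conversely, every normal supports $\widetilde K$.

Rescaling the coordinates does not change the products $p[j]z[j]$, so it commutes with the chain. We therefore assume throughout that $\tau_i0=e_i$ for all $i$. Then
$$
[0,1/n]^n\subset K\subset[0,1]^n,\qquad p(z)\in[0,1]^n. \tag{2.1}
$$
In particular, the uniform distribution $\nu_0$ on $[0,1/n]^n$ satisfies $H(\nu_0|\pi)\le n\log n$.

Write $|K|$ for the volume of $K$. The face $K_i=\{y\in K:y[i]=0\}$ is also the projection of $K$ along $e_i$.

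**Lemma 2.1 (Projection).** *There is a probability measure $\kappa$ on the roof such that, for every $i$ and every Borel function $G\ge0$,*
$$
\int_{K_i}G(\tau_iy)\,dy=n|K|\int G(z)\,p(z)[i]\,\kappa(dz). \tag{2.2}
$$
*The normal is unique at $\kappa$-almost every point.*

*Proof.* Let $\kappa$ have density $1/(n|K|\,\|p(z)\|_2)$ with respect to surface measure on the roof. Almost every boundary point of $\widetilde K$ has a unique supporting hyperplane. At such a point, projection along $e_i$ has Jacobian $p[i]/\|p\|_2$.

Almost every $y\in K_i$ has $\|y\|_K<1$. For these $y$, the convex function $s\mapsto\|y+se_i\|_K$ takes the value $1$ at exactly one $s\ge0$. Thus $\tau_iy$ is the only point of the roof above $y$, and (2.2) is the area formula.

Finally, take $G(z)=z[i]$. The left side of (2.2) is then $|K|$. Summing over $i$ and using $\langle p(z),z\rangle=1$ shows that $\kappa$ has mass one. ∎

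Let $U$ and $D$ be the kernels of the raising and lowering moves, so that $P=UD$.

**Lemma 2.2 (Gibbs structure).** *We have $\pi(dx)U(x,dz)=\kappa(dz)D(z,dx)$. In particular, $\pi U=\kappa$, $\kappa D=\pi$, and $P$ is reversible with respect to $\pi$.*

*Proof.* Write $z^{i,\lambda}$ for $z$ with coordinate $i$ multiplied by $\lambda$. For Borel $\Phi\ge0$, Fubini's theorem and (2.2) give
$$
\begin{aligned}
\frac1n\sum_i\int\Phi(x,\tau_ix)\,\pi(dx)
&=\frac1{n|K|}\sum_i\int_{K_i}(\tau_iy)[i]\int_0^1\Phi\big((\tau_iy)^{i,\lambda},\tau_iy\big)\,d\lambda\,dy\\
&=\int\sum_ip(z)[i]\,z[i]\int_0^1\Phi(z^{i,\lambda},z)\,d\lambda\,\kappa(dz).
\end{aligned}
$$
So the two moves draw from the two conditional distributions of one joint law. ∎

We also need two elementary estimates.

**Lemma 2.3 (Weights and slopes).**

(i) *In a lowering move from $z$, let $w=p(z)[j]\,z[j]$, where $j$ is the chosen index. Then $w\le p(z)[j]$, $w\le z[j]$ and $\mathbb E[1/w]\le n$.*

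(ii) *Let $z,z'$ be points of the roof with normals $p,p'$. Then*
$$
\langle p',z-z'\rangle\le0\le\langle p,z-z'\rangle. \tag{2.3}
$$
*If also $p[k],p'[k]\ge\alpha>0$, then*
$$
|z[k]-z'[k]|\le\frac{n-1}{\alpha}\max_{l\ne k}|z[l]-z'[l]| .
$$

*Proof.* The first two claims follow from (2.1). Each index of positive probability contributes $1$ to $\mathbb E[1/w]$. Inequality (2.3) follows from (1.1). For the last claim, isolate coordinate $k$ in each half of (2.3), and use that all entries of $p$ and $p'$ lie in $[0,1]$. ∎

Here is an informal outline of the upper bound. A raising move forgets one coordinate out of $n$. On the cube, Han's inequality says that this removes at least a fraction $1/n$ of the relative entropy. On a general corner, the point $Z_t$ also hides which coordinate was raised, and Section 3 shows that these two losses together always reach $1/n$.

This says nothing about a point start, whose relative entropy is infinite. In Section 4 we show that the chain soon stops being extremely close to the roof. After that, paths with nearly equal normals depend almost linearly on their random inputs. A coupon-collector argument shows that the linear part has full rank, which gives a density bound. The bound is very large, but it enters the mixing time only through two logarithms.

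The following symbols keep their meaning throughout.

- $X_t$ is the chain, and $Z_t$ is the roof point visited during step $t$.
- $i_t$ and $j_t$ are the coordinates raised and lowered during step $t$.
- $\pi$ and $\kappa$ are the stationary laws of $X_t$ and $Z_t$.
- $x_{-i}$ is the vector $x$ with coordinate $i$ deleted.

## 3. Contraction stage

We begin with the Knothe map. We give its construction because we need to evaluate it on the roof, which has volume zero.

**Lemma 3.1 (Triangular map).** *Let $\nu=f\pi$ be a probability measure. There is a Borel map $T=(T_1,\dots,T_n):K\to K$, defined at every point, such that $T_i$ is nondecreasing along every segment parallel to $e_i$, and*
$$
\prod_{i=1}^n\partial_iT_i=f\qquad\nu\text{-almost everywhere.}
$$

*Proof.* Let $\rho_i(\cdot\mid x[1],\dots,x[i-1])$ be the conditional density of coordinate $i$ under $\nu$, defined as a ratio of marginal densities. Set it to zero when the denominator is zero or infinite. Let $F_i(x)\in[0,1]$ be its integral from $0$ to $x[i]$.

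For $y\in\mathbb R^i$, let $V_i(y)$ be the $(n-i)$-dimensional volume of $\{y':(y,y')\in K\}$. Thus $V_0=|K|$ and $V_n=\mathbf 1_K$. Take $y\in\mathbb R^{i-1}$ with $(y,0)\in K$, and put $h=\max\{s:(y,s,0)\in K\}$. If $V_{i-1}(y)>0$, then
$$
\gamma_i(s\mid y)=V_i(y,s)/V_{i-1}(y)
$$
is a probability density on $[0,h]$. By convexity it is positive and continuous on $(0,h)$. Its quantile function $Q_i(\cdot\mid y):[0,1]\to[0,h]$ is therefore increasing, and differentiable on $(0,1)$. If $V_{i-1}(y)=0$, put $Q_i(\cdot\mid y)=0$.

Define successively
$$
T_i(x)=Q_i\big(F_i(x)\mid T_1(x),\dots,T_{i-1}(x)\big).
$$
By induction, $T_i$ depends only on $x[1],\dots,x[i]$, and $(T_1(x),\dots,T_i(x),0)\in K$ for every $x$. Each $T_i$ is nondecreasing in $x[i]$.

For $\nu$-almost every $x$, we have $0<F_i(x)<1$ and $\partial_iF_i=\rho_i$ for all $i$. At such a point, induction shows that all the section volumes $V_i$ used above are positive, and the chain rule gives $\partial_iT_i=\rho_i/\gamma_i$. The product of the $\rho_i$ is $f/|K|$, and the product of the $\gamma_i$ is $1/|K|$. ∎

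The next lemma is the main estimate of the paper.

**Lemma 3.2 (Roof inequality).** *For every probability density $f$ with respect to $\pi$ and every Borel function $G:\partial^+K\to[0,\infty)$,*
$$
\int\Big(f(x)\prod_{i=1}^nG(\tau_ix)\Big)^{1/n}\pi(dx)\le\int G\,d\kappa. \tag{3.1}
$$

*Proof.* Take $T$ from Lemma 3.1. The derivatives $\partial_iT_i$ exist and are nonnegative almost everywhere. By the inequality of arithmetic and geometric means, the left side of (3.1) is at most
$$
\frac1{n|K|}\sum_i\int_KG(\tau_ix)\,\partial_iT_i(x)\,dx. \tag{3.2}
$$

Fix $y\in K_i$. On the segment from $y$ to $\tau_iy$, the function $G\circ\tau_i$ is constant. On the same segment $T_i$ is nonnegative and nondecreasing, so its derivative integrates to at most $T_i(\tau_iy)$. Hence, by (2.2), expression (3.2) is at most
$$
\frac1{n|K|}\sum_i\int_{K_i}G(\tau_iy)\,T_i(\tau_iy)\,dy
=\int G(z)\,\langle p(z),T(z)\rangle\,\kappa(dz).
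$$
Since $T(z)\in K$, (1.1) gives $\langle p(z),T(z)\rangle\le1$. ∎

For bounded $G$, choosing $f$ proportional to $\prod_i(G\circ\tau_i)^{1/(n-1)}$ turns (3.1) into
$$
\int\prod_{i=1}^nG(\tau_ix)^{1/(n-1)}\,\pi(dx)\le\Big(\int G\,d\kappa\Big)^{n/(n-1)}.
$$
When $K$ is the cube, this is equivalent to the functional form of the Loomis–Whitney inequality [17].

**Lemma 3.3 (Entropy contraction).** *For every probability measure $\nu$ on $K$,*
$$
H(\nu P|\pi)\le H(\nu U|\kappa)\le\Big(1-\frac1n\Big)H(\nu|\pi).
$$

*Proof.* A Markov kernel cannot increase relative entropy, so the first inequality follows from $\kappa D=\pi$.

For the second, we may assume that $\nu=f\pi$ has finite relative entropy. Since $\pi U=\kappa$, we can write $\nu U=G\kappa$, and $H(\nu U|\kappa)$ is finite too. Thus $\log f$ and all the functions $\log G\circ\tau_i$ are $\nu$-integrable, and
$$
\frac1n\sum_i\int\log G(\tau_ix)\,\nu(dx)=H(\nu U|\kappa).
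$$
Jensen's inequality and Lemma 3.2 now give
$$
H(\nu U|\kappa)-\Big(1-\frac1n\Big)H(\nu|\pi)
=\int\log\frac{\big(f\prod_iG\circ\tau_i\big)^{1/n}}{f}\,d\nu
\le\log\int G\,d\kappa=0 .
$$
This proves the lemma. ∎

Iterating the lemma and applying Pinsker's inequality, we obtain
$$
\|\nu P^t-\pi\|_{\rm TV}^2\le\tfrac12\,e^{-t/n}H(\nu|\pi). \tag{3.3}
$$
This proves the upper bound in Corollary 1.2.

For the spectral gap, let $g$ be bounded with mean zero and take $\nu=(1+\delta g)\pi$. By Lemma 2.2, $\nu U=(1+\delta Dg)\kappa$. Expanding the second inequality of Lemma 3.3 to second order in $\delta$ gives
$$
\langle g,Pg\rangle_{L^2(\pi)}=\|Dg\|_{L^2(\kappa)}^2\le\Big(1-\frac1n\Big)\|g\|_{L^2(\pi)}^2 .
$$
So $P$ is positive semidefinite and its gap is at least $1/n$.

## 4. Smoothing stage

In this section $X_0$ is an arbitrary point of $K$. Fix an integer $N\ge2$ and divide $[0,1]^n$ into $N^n$ equal cubic cells. Let $\bar x\in\{1,\dots,N\}^n$ label the cell containing $x$, so that $\bar x[k]=\max(1,\lceil Nx[k]\rceil)$. Write $S$ for Shannon entropy, and set
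$$
\delta_t=n\log N-S(\bar X_t).
$$

**Lemma 4.1 (Coarse entropy).** *For all $t\ge0$, we have $\delta_t\le ne^{-t/n}\log N+9n\log n$.*

*Proof.* Consider step $t$, and write $Z,i,j$ for $Z_t,i_t,j_t$. The index $i$ is independent of $X_{t-1}$, and $Z$ agrees with $X_{t-1}$ outside coordinate $i$. By Han's inequality,
$$
S(\bar Z)\ge S(\bar Z\mid i)\ge\frac1n\sum_kS\big((\bar X_{t-1})_{-k}\big)\ge\Big(1-\frac1n\Big)S(\bar X_{t-1}). \tag{4.1}
$$

Let $w=p(Z)[j]Z[j]$, let $m=\lceil\log_2(1/w)\rceil$, and let $J=(j,m)$. Lemma 2.3(i) and Jensen's inequality give
$$
\mathbb E\log(1/w)\le\log n,\qquad \mathbb E\log2^m\le\log(2n).
$$
Comparing the law of $m$ with the probability weights $2^{-k-1}$, $k\ge0$, gives $S(m)\le\log(4n)$. Therefore $S(J)\le\log(4n^2)$.

We have $p(Z)[j]\ge2^{-m}$. By Lemma 2.3(ii), once $J$ and $\bar Z_{-j}$ are known, $Z[j]$ is confined to an interval of length $2^m(n-1)/N$. This leaves at most $2n2^m$ possible values of $\bar Z[j]$, so
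$$
S(\bar Z)\le S(J)+S(\bar Z_{-j}\mid J)+\mathbb E\log(2n2^m)
\le S(\bar Z_{-j}\mid J)+\log(16n^4). \tag{4.2}
$$

Given $Z$ and $j$, each value of $\bar X_t[j]$ has probability at most $1/(NZ[j])\le1/(Nw)$. Both $J$ and $\bar Z_{-j}$ are functions of $(Z,j)$. Hence
$$
S(\bar X_t)\ge S(\bar X_t\mid J)\ge S(\bar Z_{-j}\mid J)+S(\bar X_t[j]\mid Z,j)
\ge S(\bar Z_{-j}\mid J)+\log N-\log n. \tag{4.3}
$$

Combining (4.1)–(4.3) and using $16n^5\le n^9$ gives
$$
\delta_t\le\Big(1-\frac1n\Big)\delta_{t-1}+9\log n .
$$
Since $\delta_0=n\log N$, the lemma follows by induction. ∎

**Lemma 4.2 (Clearance).** *For all $t\ge0$,*
$$
\mathbb P\big[\|X_t\|_K>1-1/N\big]\le ne^{-t/n}+\frac{11\,n\log n}{\log N}.
$$

*Proof.* Let $B=\{x\in K:\|x\|_K>1-1/N\}$. Suppose that $x,x'\in K$ and $x'\ge x+(2/N)\mathbf 1$. Then $(1+2/N)x\le x'$, so
$$
\|x\|_K\le(1+2/N)^{-1}\le1-1/N .
$$
Consequently, each line of cells in the direction $\mathbf 1$ contains at most three cells that meet $B$. There are at most $nN^{n-1}$ such lines.

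Put $\beta=\mathbb P[X_t\in B]$. Conditioning on whether $X_t\in B$ gives
$$
S(\bar X_t)\le\log2+\beta\log(3nN^{n-1})+(1-\beta)\log N^n .
$$
Thus $\beta\log N\le\delta_t+\log(6n)$. Now use Lemma 4.1 and $\log(6n)\le2n\log n$. ∎

Fix $0<\alpha\le1$. Call step $t$ *transversal* if
$$
p(Z_t)[i_t]\ge\alpha\quad\text{and}\quad p(Z_t)[j_t]\ge\alpha .
$$
We claim that a long enough run of transversal steps produces a density.

**Lemma 4.3 (Smoothing).** *Let $s\ge1$, and let $E$ be the event that steps $1,\dots,s$ are transversal. There are an event $E'\subset E$ and a number $M\ge1$ such that, for every starting point and every Borel set $A\subset K$,*
$$
\mathbb P[E\setminus E']\le ne^{-s/n},\qquad \mathbb P[X_s\in A,\ E']\le M\pi(A).
$$
*Here $M$ depends only on $n,s,\alpha$, and $\log M=O\big(ns^2\log(n/\alpha)\big)$ with an absolute implied constant.*

We first set up a linear model of the path. Put
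$$
b=n/\alpha,\qquad \eta=\big\lceil2sn(nb^2)^s\big\rceil^{-1}.
$$
Let $q_t\in[0,1]^n$ be $p(Z_t)$ with each entry rounded up to a multiple of $\eta$. The *type* of a path is the sequence $(i_t,j_t,q_t)_{t\le s}$. Its *input* is the vector $u\in[0,1]^s$ of newly drawn values $u[t]=X_t[j_t]$. A path is determined by its starting point, its indices and its input.

At a transversal step, $q_t[i_t]$ and $q_t[j_t]$ are at least $\alpha$. Let $R_t$ be the projection along $e_{i_t}$ onto $q_t^\perp$, that is,
$$
R_t\xi=\xi-\frac{\langle q_t,\xi\rangle}{q_t[i_t]}\,e_{i_t}.
$$
It satisfies $\|R_t\xi\|_\infty\le b\|\xi\|_\infty$. Define linear maps $L_t:\mathbb R^s\to\mathbb R^n$ as follows. Set $L_0=0$, and let $L_tv$ be the vector $R_tL_{t-1}v$ with coordinate $j_t$ replaced by $v[t]$. The vector $L_tv$ depends only on the first $t$ entries of the type and of $v$.

**Lemma 4.4 (Linearization).** *Consider two paths in $E$ with the same starting point and the same type. Let $u,u'$ be their inputs and $X_s,X'_s$ their endpoints. Then*
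$$
\|X_s-X_s'-L_s(u-u')\|_\infty\le s\eta b^s\|u-u'\|_\infty .
$$

*Proof.* Write $v=u-u'$, $\xi_t=X_t-X'_t$ and $\zeta_t=Z_t-Z'_t$. The vectors $\zeta_t$ and $\xi_{t-1}$ agree outside coordinate $i_t$, so Lemma 2.3(ii) gives $\|\zeta_t\|_\infty\le b\|\xi_{t-1}\|_\infty$. Also, $\xi_t$ is $\zeta_t$ with coordinate $j_t$ replaced by $v[t]$. Since $\xi_0=0$, induction gives
$$
\|\zeta_t\|_\infty,\ \|\xi_t\|_\infty\le b^{t-1}\|v\|_\infty .
$$

Both $p(Z_t)$ and $p(Z'_t)$ are within $\eta$ of $q_t$ in every entry. By (2.3), $|\langle q_t,\zeta_t\rangle|\le n\eta\|\zeta_t\|_\infty$. Since $R_t\xi_{t-1}=R_t\zeta_t$, it follows that
$$
\|\zeta_t-R_t\xi_{t-1}\|_\infty=\frac{|\langle q_t,\zeta_t\rangle|}{q_t[i_t]}\le\eta b^t\|v\|_\infty .
$$
Therefore
$$
\|\xi_t-L_tv\|_\infty\le\|\zeta_t-R_tL_{t-1}v\|_\infty\le\eta b^t\|v\|_\infty+b\|\xi_{t-1}-L_{t-1}v\|_\infty ,
$$
and the lemma follows by induction. ∎

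Next we show that $L_s$ is usually onto, in a quantitative sense. The subspaces in the proof play a role similar to that of the partitions in the non-Markovian coupling of [19].

**Lemma 4.5 (Rank).** *Let $E'$ be the event that $E$ occurs and that*
$$
\text{every }y\in\mathbb R^n\text{ equals }L_sv\text{ for some }v\text{ with }\|v\|_\infty\le(nb)^s\|y\|_\infty. \tag{4.4}
$$
*Then $\mathbb P[E\setminus E']\le ne^{-s/n}$.*

*Proof.* As long as all steps have been transversal, we construct subspaces $W_t\subset\mathbb R^n$, determined by the first $t$ steps. They will have the property that each $y\in W_t$ equals $L_tv$ for some $v$ with $\|v\|_\infty\le(nb)^t\|y\|_\infty$. Start with $W_0=\{0\}$.

Suppose that $W=W_{t-1}$ has codimension $c$. Call an index $k$ *fresh* if the Euclidean distance from $e_k$ to $W$ is at least $n^{-1/2}$. The $n$ squared distances are each at most $1$, and their sum is $c$. The indices that are not fresh contribute less than $1$ in total. So there are at least $c$ fresh indices.

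Write $i=i_t$ and $j=j_t$. Put $W'=W$ if $i$ is fresh, and $W'=W\cap e_i^\perp$ otherwise. In both cases,
$$
\|\xi\|_\infty\le n\|\xi_{-i}\|_\infty\le n\|R_t\xi\|_\infty\qquad\text{for all }\xi\in W'. \tag{4.5}
$$
In the second case this holds because $\xi[i]=0$. In the first case it follows from $n^{-1/2}|\xi[i]|\le\|\xi-\xi[i]e_i\|_2$.

Set $W_t=R_tW'+\mathbb Re_j$. The map $R_t$ is injective on $W'$ by (4.5), and $e_j\notin q_t^\perp$. Hence $\dim W_t=\dim W'+1$. So the codimension never increases, and it drops by one when $i$ is fresh.

To check the required property, take $y\in W_t$. There is $\xi\in W'$ such that $R_t\xi$ agrees with $y$ outside coordinate $j$. Since $\langle q_t,R_t\xi\rangle=0$ and $q_t[j]\ge\alpha$, we have $\|R_t\xi\|_\infty\le b\|y\|_\infty$. Then $\|\xi\|_\infty\le nb\|y\|_\infty$ by (4.5). Use the induction hypothesis to choose $v$ with $L_{t-1}v=\xi$, and reset $v[t]=y[j]$. Now $L_tv=y$, with the required bound on $v$.

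Let $c_t$ be the codimension of $W_t$ if the first $t$ steps are transversal, and let $c_t=0$ otherwise. Since $i_t$ is uniform and independent of the past, $\mathbb Ec_t\le(1-1/n)\mathbb Ec_{t-1}$. Thus $\mathbb P[c_s\ge1]\le ne^{-s/n}$. ∎

*Proof of Lemma 4.3.* Take $E'$ from Lemma 4.5. Given the past, the probability that $i_t=i$, $j_t=j$ and $u[t]\in du$ is
$$
\frac1n\,p(z)[j]\,\mathbf 1_{\{0\le u\le z[j]\}}\,du\le du,\qquad\text{where }z=\tau_iX_{t-1}.
$$
So the indices and the input have joint density at most $1$ with respect to the product of counting measure and Lebesgue measure.

Fix a type that occurs in $E'$, and let $\mathcal U\subset[0,1]^s$ be the set of inputs of paths in $E$ of that type. Applying (4.4) to the basis vectors gives a linear map $\Gamma:\mathbb R^n\to\mathbb R^s$ with
$$
L_s\Gamma=I,\qquad \|\Gamma y\|_\infty\le n(nb)^s\|y\|_\infty .
$$
Suppose that $u,u'\in\mathcal U$ and $u-u'=\Gamma y$. Lemma 4.4 and the choice of $\eta$ give $\|X_s-X'_s-y\|_\infty\le\frac12\|y\|_\infty$. Consequently,
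$$
\|u-u'\|_2\le\Lambda\|X_s-X_s'\|_2,\qquad\text{where }\Lambda=2n\sqrt s\,(nb)^s .
$$

Thus, on the intersection of $\mathcal U$ with any translate of the range of $\Gamma$, the endpoint map is injective and has a $\Lambda$-Lipschitz inverse. The inputs in that intersection with $X_s\in A$ have $n$-dimensional volume at most $\Lambda^n|A|$. The projection of $[0,1]^s$ onto the orthogonal complement of the range has diameter at most $\sqrt s$, and hence volume at most $s^s$. By Fubini's theorem, this type contributes at most $s^s\Lambda^n|A|$ to $\mathbb P[X_s\in A,\,E']$.

There are at most $\big(n^2(1+1/\eta)^n\big)^s$ types, and $|A|\le\pi(A)$ by (2.1). We can therefore take
$$
M=\big(n^2(1+1/\eta)^n\big)^s\,s^s\Lambda^n .
$$
Both $\log(1/\eta)$ and $\log\Lambda$ are $O(s\log b)$, which gives the stated bound on $\log M$. ∎

*Proof of Theorem 1.1(b).* Set
$$
s=\Big\lceil n\log\frac{8n}{\varepsilon}\Big\rceil,\qquad
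t_1=\Big\lceil n\log\frac{8ns}{\varepsilon}\Big\rceil,\qquad
N=\Big\lceil\exp\frac{88\,sn\log n}{\varepsilon}\Big\rceil,\qquad
\alpha=\frac1N .
$$
If $\|X_{t-1}\|_K\le1-\alpha$, then
$$
p(Z_t)[i_t]\ge\langle p(Z_t),Z_t-X_{t-1}\rangle\ge1-\|X_{t-1}\|_K\ge\alpha .
$$
By Lemma 4.2, this holds at all steps $t_1<t\le t_1+s$, except with probability $\varepsilon/4$. By Lemma 2.3(i) and Markov's inequality, $p(Z_t)[j_t]\ge\alpha$ at all these steps, except with probability $sn/N\le\varepsilon/8$.

Apply Lemma 4.3 conditionally on $X_{t_1}$, and note that $ne^{-s/n}\le\varepsilon/8$. We obtain an event of probability at least $1-\varepsilon/2$, conditional on which the law of $X_{t_1+s}$ has density at most $2M$ with respect to $\pi$. The relative entropy of this law is at most
$$
\log(2M)=O\big(\varepsilon^{-1}n^2s^3\log n\big).
$$
By (3.3), it comes within $\varepsilon/2$ of $\pi$ after a further
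$$
t_2=\big\lceil n\log\big(2\varepsilon^{-2}\log(2M)\big)\big\rceil
$$
steps. So the distance to stationarity is at most $\varepsilon$ at all times from
$$
t_1+s+t_2\le8n\log n+5n\log(1/\varepsilon)+O\big(n\log\log(n/\varepsilon)\big)
$$
onward. ∎

## 5. Lower bound

A coordinate can increase only when it is raised. Let $Y_t$ be the number of coordinates not yet raised by time $t$. The corresponding indicators are negatively correlated, so $\operatorname{Var}Y_t\le\mathbb EY_t$. For $t\le(n-1)(\log n-c)$,
$$
\mathbb EY_t=n(1-1/n)^t\ge ne^{-t/(n-1)}\ge e^c .
$$
Chebyshev's inequality gives $\mathbb P[Y_t=0]\le e^{-c}$. If $X_0=0$ and $Y_t>0$, then $X_t$ has a zero coordinate, which has probability zero under $\pi$. This proves Theorem 1.1(c).

For Corollary 1.2, start uniformly on $n^{-3}K$. This law has relative entropy $3n\log n$. If $Y_t>0$, then some coordinate of $X_t$ is at most $n^{-3}$. On the other hand, $(1-\delta)K+\delta e_k\subset K$ for $0<\delta<1$, so
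$$
\pi\{x:x[k]\le\delta\}\le1-(1-\delta)^n\le n\delta .
$$
Under $\pi$, the probability that some coordinate is at most $n^{-3}$ is thus at most $1/n$. This completes the proof of the corollary.

To finish Theorem 1.1(a), let $B=\{x\in K:x[1]\le\delta\}$. Then $P(x,B)\ge1-1/n$ for all $x\in B$. For $\nu=\pi(\cdot\mid B)$, restricting to the partition $\{B,B^c\}$ gives
$$
H(\nu P|\pi)\ge\Big(1-\frac1n\Big)\log\frac1{\pi(B)}-\log2=\Big(1-\frac1n\Big)H(\nu|\pi)-\log2 .
$$
Similarly, the test function $\mathbf 1_B$ shows that the gap is at most $1/\big(n(1-\pi(B))\big)$. Letting $\delta\to0$ proves both optimality claims.

It matters that $j$ may differ from $i$. Always taking $j=i$ gives the ordinary coordinate Gibbs sampler, and Theorem 1.1 fails for that chain. To see this, let $n=2m\ge4$ and
$$
K=\{x\ge0:x[k]+x[l]\le1\text{ for all }k\le m<l\},\qquad \varphi(x)=\max_{k\le m}x[k].
$$
Under $\pi$, $\varphi$ has the $\mathrm{Beta}(m,m+1)$ distribution, whose variance is at least $1/(18m)$.

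A coordinate update can decrease $\varphi$ only if it selects the maximizing coordinate, which has probability $1/n$. The decrease is at most the difference between the two largest of $x[1],\dots,x[m]$. Given $\varphi$, the other $m-1$ of these coordinates are independent and uniform on $[0,\varphi]$, so this difference has second moment at most $2/m^2$. By reversibility, the Dirichlet form of $\varphi$ is at most $2/(nm^2)$. The spectral gap of the ordinary sampler is therefore at most $72/n^2$.

## 6. Closely related sampling problems

For sampling, it is simplest to start from the uniform distribution $\nu_0$ on the box in (2.1). By (3.3), the chain is then within $\varepsilon$ of $\pi$ after
$$
t_*=\Big\lceil n\log\frac{n\log n}{2\varepsilon^2}\Big\rceil=O\big(n\log(n/\varepsilon)\big) \tag{6.1}
$$
steps. From this start, the law of each $Z_t$ is absolutely continuous with respect to $\kappa$. Its normal is almost surely unique, so an implementation may break ties arbitrarily.

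**Polymatroids.** Let $r$ be a nondecreasing submodular function on subsets of $\{1,\dots,n\}$, with $r(\emptyset)=0$ and $r(\{k\})>0$ for all $k$. Let $K$ be the set of $x\ge0$ with $\sum_{k\in I}x[k]\le r(I)$ for all $I$. To raise coordinate $i$, minimize $r(I)-\sum_{k\in I}x[k]$ over sets $I\ni i$. For a minimizer $I$, the vector $\mathbf 1_I/r(I)$ is a normal at $\tau_ix$. So $O(n\log(n/\varepsilon))$ submodular minimizations suffice, whatever the values of $r$.

**Linear extensions.** Consider a poset with $n$ elements, given by its $m$ cover relations. Its chain polytope consists of the $x\ge0$ whose sum along every chain is at most $1$. This is a convex corner. Stanley [21] showed that the map
$$
y[k]=\max\Big\{\sum_{l\in I}x[l]:I\text{ is a chain with top element }k\Big\}
$$
is a volume-preserving bijection from it onto the set of order-preserving vectors in $[0,1]^n$. If $x$ is uniform, sorting the entries of $y$ therefore gives a uniform linear extension.

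A step of our sampler needs only a heaviest chain through the element $i$, since the indicator of that chain is a normal at $\tau_ix$. Two passes in topological order find it in $O(n+m)$ operations. A linear extension within total variation distance $\varepsilon$ of uniform thus costs
$$
O\big(n(n+m)\log(n/\varepsilon)\big)
$$
operations. This improves the $O(n^3\log(n/\varepsilon))$ bound of Bubley and Dyer [6] whenever $m=o(n^2)$.

**Symmetric bodies.** A convex body that is invariant under sign changes can be sampled by sampling its positive part and attaching independent uniform signs.

Next, let $\mathcal C$ be a permutation-invariant convex body in a hyperplane $\{x\in\mathbb R^{n+1}:\sum_kx[k]=a\}$. The simplex of [19] and the narrow matrices of [20] are of this form. Parametrize the part of $\mathcal C$ where $x[1]\ge\dots\ge x[n+1]$ by the gaps $y[k]=x[k]-x[k+1]$. Decreasing the gaps produces a vector that is majorized by $x$, and hence is a convex combination of permutations of $x$. So the possible gap vectors form a convex corner. Sampling this corner and applying a uniform permutation samples $\mathcal C$.

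**Log-concave densities.** Let $g$ be a log-concave probability density on $\mathbb R^n$ that is invariant under sign changes. Ball [4] proved that
$$
x\mapsto\Big(\int_0^\infty g(rx)\,r^{n-1}\,dr\Big)^{-1/n}
$$
is a norm. Its unit ball is also invariant under sign changes. Polar coordinates show that a uniform point of this ball has the same distribution of directions as a sample from $g$. Thus $t_*$ steps give a direction $\theta$, and one draw from the density proportional to $r^{n-1}g(r\theta)$ completes the sample. Evaluating the norm now requires a one-dimensional integral, but the number of steps involves no condition number.

Theorem 1.3 also covers nonnegative real tables, with any number of indices, whose margins are bounded from above. Tables with exactly prescribed margins form a face of such a polytope, and our argument does not cover them in general.

## 7. Sampling packing polytopes

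We now prove Theorem 1.3. Operations are on real numbers, and we do not analyze rounding error.

Delete any zero rows of $A$, and rescale each column so that its largest entry is $1$. This is the normalization (2.1). Let $c_k\ge1$ be the number of nonzero entries in column $k$. We run the chain from $\nu_0$ for the $t_*$ steps in (6.1), and undo the scaling at the end. Only the cost remains to be bounded.

For each row $l$, keep a balanced binary tree whose leaves hold the products $A_{lk}x[k]$ with $A_{lk}>0$. Each internal vertex holds the sum of the leaves below it, so the root holds $(Ax)[l]$. Building the trees costs $O(\operatorname{nnz}(A))$, and updating them after a change in $x[k]$ costs $O(c_k\log n)$.

To raise coordinate $i$, increase it by
$$
\min_{l:\,A_{li}>0}\frac{1-(Ax)[l]}{A_{li}} .
$$
This minimum takes $O(c_i)$ operations to compute, and a minimizing row $l$ is a normal at the new point $Z$. One descent through the updated tree of that row selects $j$ with probability $A_{lj}Z[j]$. The entire step therefore costs $O\big((c_i+c_j)\log n\big)$.

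Each coordinate is raised $t_*/n$ times on average. The lowered coordinate need not be uniformly distributed before the chain mixes, so we must check that columns with many entries are not lowered too often.

**Lemma 7.1 (Number of lowerings).** *For each $k$, the expected number of steps $t\le t_*$ with $j_t=k$ is at most $2+2(1+t_*/n)\log_2t_*$.*

*Proof.* Given $Z_t$, coordinate $k$ is lowered with probability at most $Z_t[k]$. So the expected number of lowerings with $Z_t[k]<2/t_*$ is at most $2$.

For the others, use the potential
$$
\psi(x)=\max\{0,\log_2(t_*x[k])\}\in[0,\log_2t_*].
$$
It increases only when $k$ is raised. Its expected total decrease is therefore at most $(1+t_*/n)\log_2t_*$. When $k$ is lowered from a value $Z_t[k]\ge2/t_*$, the potential falls by at least $1$ if $\lambda\le\frac12$. Each such lowering thus contributes at least $\frac12$ to the expected total decrease. ∎

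Summing over the columns, the expected cost is
$$
O\Big(\sum_kc_k\cdot\log n\cdot\frac{t_*}{n}\log t_*\Big)=O\big(\operatorname{nnz}(A)\log^3(n/\varepsilon)\big).
$$
This proves Theorem 1.3. ∎

## References

[1] Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2024). Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *Ann. of Math.* **199**.

[2] Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C. and Vuong, T.-D. (2021). Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. In *Proc. STOC*.

[3] Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[4] Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* **88**.

[5] Boender, C. G. E. et al. (1991). Shake-and-bake algorithms for generating uniform points on the boundary of bounded polyhedra. *Oper. Res.* **39**.

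[6] Bubley, R. and Dyer, M. (1999). Faster random generation of linear extensions. *Discrete Math.* **201**.

[7] Chen, Q., Liu, J., Qin, M., Schulman, L. J., Song, F., Yao, P. and Zhao, M. (2026). A tale of two walks: From Kac to KMP and back. arXiv:2609.38044.

[8] Cordero-Erausquin, D. and Gozlan, N. (2017). Transport proofs of weighted Poincaré inequalities for log-concave distributions. *Bernoulli* **23**.

[9] Cryan, M., Guo, H. and Mousa, G. (2021). Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.* **49**.

[10] Gu, A., Shi, B., Tian, K. and Yang, H. (2026). Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

[11] Klartag, B. (2013). Poincaré inequalities and moment maps. *Ann. Fac. Sci. Toulouse Math.* **22**.

[12] Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* **4**.

[13] Kook, Y. (2026). Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes. arXiv:2607.13943.

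[14] Kook, Y. and Vempala, S. S. (2026). Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

[15] Kook, Y. and Vempala, S. S. (2026). Thin-shell stability of Gaussian cooling: Logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884.

[16] Lee, Y. T. and Vempala, S. S. (2018). Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. In *Proc. STOC*.

[17] Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* **55**.

[18] Milman, V. D. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces*, with an appendix by M. Gromov. Lecture Notes in Math. **1200**. Springer.

[19] Smith, A. (2014). A Gibbs sampler on the $n$-simplex. *Ann. Appl. Probab.* **24** 114–130.

[20] Smith, A. (2011). Analysis of convergence rates of some Gibbs samplers on continuous state spaces. arXiv:1108.5415.

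[21] Stanley, R. P. (1986). Two poset polytopes. *Discrete Comput. Geom.* **1**.

[22] Wu, C. and Robert, C. P. (2020). Coordinate sampler: A non-reversible Gibbs-like MCMC sampler. *Stat. Comput.* **30**.
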